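# A Short Proof of the Efficiency of Projected State-action Balancing Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Qi and Wong introduced a weighted estimator of the value of a target policy in an infinite-horizon Markov decision process. Their main theorem gives its convergence rate and its asymptotic normality with the efficient variance, as either the number of trajectories or their length grows. We give a much shorter proof. A martingale recursion replaces the empirical process analysis of the projection step, and one monotonicity inequality replaces the analysis of the dual program. The rates and the conditions on the number of basis functions are unchanged, and several assumptions are removed. Two conditions that the original proof uses, but its statement omits, are made explicit. Examples show that neither can be dropped.

## 1 Introduction

Off-policy evaluation is the task of estimating the value of one policy from data generated by another. In mobile health, the data often consist of a small number $n$ of trajectories with a large length $T$. One therefore wants guarantees in terms of $N=nT$ that do not assume a stationary start.

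Wang, Qi and Wong [16], henceforth WQW, give such a guarantee for a weighted average of the observed rewards. Their weights balance $K$ basis functions whose one-step conditional expectations are estimated by kernel ridge regression. Their main result, Theorem 6, bounds the error of this estimator and shows that it is asymptotically normal with the efficient variance.

Most of their proof is preparation, in three stages. The first is a uniform regression bound for mixing sequences. It uses a burn-in period, peeling, a different block length on each shell, and two relative deviation inequalities. The second consists of two matrix concentration lemmas. The third derives the dual program and expands its objective around a population coefficient.

We simplify each stage. Only in-sample errors enter the final argument, and ridge regression is linear in the response. Hence a second-moment recursion controls all $K$ regressions at once, with no mixing assumption and no empirical process. The weights can be analyzed from a single first-order condition of the primal program. Mixing is then needed only for averages of nonrandom functions, which one short lemma covers.

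Section 2 gives the setting and credits earlier work. Section 3 recalls the estimator. Section 4 states the results and compares them with the original statement. The Supplement contains all proofs.

## 2 Policy Evaluation from Batch Data

### 2.1 Setting and Notations

Let the action space be finite, and write $x=(s,a)$. List the $N=nT$ observed transitions as $(X_j,R_j,S_j')$, $j=1,\dots,N$, one trajectory after another and in time order within each trajectory. Constants $c,C>0$ do not depend on $n,T,K$. Limits are taken as $N\to\infty$ in any manner.

**Assumption 1.**

(a) The trajectories are i.i.d. and come from a time-homogeneous Markov decision process under a stationary behavior policy. Rewards are bounded, with mean function $r$. The errors $\epsilon_j=R_j-r(X_j)$ have mean zero, are mutually independent, and are independent of the state-action data.

(b) The state-action chain has kernel $\Pi$, initial law $\nu_0$ and stationary law $\nu$. For some $\kappa\in(0,1)$ and a finite function $\phi$ with $\int\phi\,d\nu_0\le C$, we have $\|\Pi^t(x,\cdot)-\nu\|_{\rm TV}\le\phi(x)\kappa^t$ for all $x,t$.

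Fix a target policy $\pi$, a discount factor $\gamma\in[0,1)$ and a reference law $\mathbb G$. For bounded $f$, define
$$
(Yf)_j=\sum_a\pi(a\mid S_j')f(S_j',a),\qquad Pf(x)=E\{(Yf)_j\mid X_j=x\},\qquad e(f)=Yf-Pf,
$$
$$
Lf=f-\gamma Pf,\qquad \ell(f)=(1-\gamma)E_{S\sim\mathbb G}\sum_a\pi(a\mid S)f(S,a).
$$
Where needed, a function is identified with its vector of values at $X_1,\dots,X_N$. We write $\langle u,v\rangle_N=N^{-1}\sum_ju_jv_j$, with norm $\|\cdot\|_N$, and $\bar Ef=N^{-1}\sum_jEf(X_j)$. The Euclidean norm is $|\cdot|$.

Let $Q=\sum_{t\ge0}\gamma^tP^tr$ be the Q-function and $\mathcal V=\ell(Q)$ the policy value. Let $\omega$ be the ratio of the discounted visitation density of $\pi$ to the average density of the $X_j$, so that $\bar E(\omega f)=\sum_{t\ge0}\gamma^t\ell(P^tf)$. Telescoping gives
$$
LQ=r,\qquad \bar E(\omega Lf)=\ell(f). \tag{1}
$$

Let $\mathcal F_j$ be generated by the first $j$ transitions and, if $j<N$, by $X_{j+1}$. Under Assumption 1(a), $\epsilon_j$ and $e_j(f)$ are martingale differences for this filtration whenever $f$ is nonrandom.

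### 2.2 Existing Analyses

Shi et al. [13] study a direct estimator of $\mathcal V$, and stack the trajectories into one martingale as above. Kallus and Uehara [6] study doubly robust estimation and derive the efficiency bound. For independent data, efficiency of balancing weights is treated by Wang and Zubizarreta [17] and Kong [7], among others. We know of no proof for the projected estimator other than that of WQW. We keep their final error decomposition and their idea of testing the ridge normal equation against $\omega$.

The other ideas also have precedents. The recursion behind Theorem 1 is that of Lai and Wei [8], and exponential versions of such bounds are standard for bandits [1, 3, 4]. The link between entropy and kernel eigenvalues is known [14]. Lemma S1 uses the blocking method of [18, 2], and treats the nonstationary start in the spirit of [9]. We prove the forms we need. Our contribution is to show that they suffice.

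Three classical results are quoted without proof: an integrated form of geometric ergodicity, the Bernstein inequality for independent matrices, and the martingale central limit theorem. The original proof also uses versions of all three.

## 3 The Projected Balancing Estimator

Let $\mathcal H$ be a reproducing kernel Hilbert space and let $\mu>0$. For $y\in\mathbb R^N$, let $Hy$ minimize $\|y-g\|_N^2+\mu\|g\|_{\mathcal H}^2$ over $g\in\mathcal H$. Set
$$
\langle g,g'\rangle_\mu=\langle g,g'\rangle_N+\mu\langle g,g'\rangle_{\mathcal H},
$$
with norm $\|\cdot\|_\mu$. The map $H$ is linear and is determined by the normal equation
$$
\langle Hy,g\rangle_\mu=\langle y,g\rangle_N\qquad(g\in\mathcal H). \tag{2}
$$
The projection step estimates $Pf$ by $\hat Pf=HYf$. Put
$$
Df=\hat Pf-Pf,\qquad \hat Lf=f-\gamma\hat Pf=Lf-\gamma Df .
$$

Let $B=(B_1,\dots,B_K)^\top$ be nonrandom basis functions with span $\mathcal B$. Let $h$ be strictly convex and continuously differentiable, with convex conjugate $\rho$, so that $\rho'=(h')^{-1}$. The weights $\hat\omega$ solve
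$$
\min_{w\in\mathbb R^N}\ \frac1N\sum_jh(w_j)\quad\text{subject to}\quad|\langle w,\hat LB_k\rangle_N-\ell(B_k)|\le\delta_k,\quad k=1,\dots,K. \tag{3}
$$
The tolerances $\delta_k\ge0$ may depend on the state-action data. The estimator is $\hat{\mathcal V}=\langle\hat\omega,R\rangle_N$.

## 4 Theoretical Results

We treat in turn the projection, the weights and the value estimator. With $\alpha$ and $r_1$ as in the assumptions below, write
$$
\zeta^2=N^{-\frac1{1+\alpha}}(\log N)^{\frac{2+\alpha}{1+\alpha}},\qquad \theta=\sqrt K\,\zeta+K^{-r_1},\qquad \eta=\frac{\log N}{\sqrt N}.
$$
Since $0<\alpha<1$, we have $\eta=o(\zeta)$ and $\zeta^2=o(N^{-1/2})$.

### 4.1 Kernel Ridge Regression with Martingale Errors

**Assumption 2.**

(a) For some $\alpha\in(0,1)$, the sup-norm covering numbers of the unit ball of $\mathcal H$ satisfy $\log\mathcal N(\varepsilon)\le C\varepsilon^{-2\alpha}$ for all $\varepsilon>0$.

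(b) $\sup_x|B(x)|\le C\sqrt K$, and $\|Pf\|_{\mathcal H}\le C\|f\|_\infty$ for all $f\in\mathcal B$.

(c) $\mu\asymp\zeta^2$.

Part (a) gives $\mathcal N(\varepsilon)=1$ for large $\varepsilon$, and hence $\|g\|_\infty\le C\|g\|_{\mathcal H}$.

**Theorem 1.** *Suppose Assumptions 1(a) and 2 hold. Let $f=(f_1,\dots,f_d)^\top$ have nonrandom entries in $\mathcal B$, and let $s=\sup_x|f(x)|$. Then, with constants independent of $d$,*
$$
E\sup_{|a|\le1}\|D(a^\top f)\|_\mu^2\le Cs^2\Big(\mu+\frac1{N\mu^\alpha}\Big)=O(s^2\zeta^2).
$$

We use two cases. Taking $f=B$ gives
$$
\Gamma:=\sup_{|a|\le1}\|D(a^\top B)\|_\mu=O_p(\sqrt K\zeta). \tag{4}
$$
For a single nonrandom $f\in\mathcal B$ with $\|f\|_\infty\le C$, we get
$$
\|Df\|_N=O_p(\zeta),\qquad \|\hat Pf\|_{\mathcal H}\le\|Pf\|_{\mathcal H}+\mu^{-1/2}\|Df\|_\mu=O_p(1). \tag{5}
$$

### 4.2 Convergence of the Weights

Write $\mathbf L=(LB_k)_{k\le K}$ and $\hat{\mathbf L}=(\hat LB_k)_{k\le K}$.

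**Assumption 3.**

(a) $\|\omega\|_\infty\le C$. For some $r_1>1/2$ and some nonrandom $f^*\in\mathcal B$ with $\|f^*\|_\infty\le C$, we have $\|\omega-\rho'(Lf^*)\|_\infty\le CK^{-r_1}$.

(b) $\rho''$ is continuous and $\rho''\ge c$ on $\mathbb R$.

(c) The eigenvalues of $\bar E\,\mathbf L\mathbf L^\top$ lie in $[c,C]$.

(d) $\sqrt K\zeta\to0$ and $|\delta|=O_p(\theta)$.

(e) The maximum of $\rho''$ over the smallest interval containing $0$ and all $h'(\hat\omega_j)$ is $O_p(1)$.

Part (e) holds trivially when $\rho''$ is bounded, as for the choice $h(x)=(x-1)^2$ that WQW implement.

**Theorem 2.** *Under Assumptions 1–3, problem (3) has a unique solution with probability tending to one, and*
$$
\|\hat\omega-\omega\|_N=O_p(\theta).
$$
*If $K\zeta=O(1)$, Assumption 3(e) follows from the other assumptions.*

### 4.3 Error Bound and Efficiency

**Assumption 4.** For some $r_2>1/2$ and some nonrandom $\beta\in\mathbb R^K$, we have $\|Q-\beta^\top B\|_\infty\le CK^{-r_2}$.

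Write $\|\beta\circ\delta\|_1=\sum_k|\beta_k|\delta_k$, and define
$$
\xi_j=\omega(X_j)\{R_j+\gamma(YQ)_j-Q(X_j)\},\qquad \sigma^2=\frac1N\sum_jE\xi_j^2 .
$$

**Theorem 3** (Theorem 6 of WQW). *Suppose Assumptions 1–4 hold.*

*(i) If $\|\beta\circ\delta\|_1=O_p(\zeta)$ and $K^{-r_1-r_2}=O(\zeta)$, then $|\hat{\mathcal V}-\mathcal V|=O_p(\zeta)$.*

*(ii) Suppose that $\|\beta\circ\delta\|_1=o_p(N^{-1/2})$, $\|\omega\|_{\mathcal H}\le C$, $\sigma\ge c$, and*
$$
\sqrt K\zeta^2+K^{-r_1}\zeta+K^{1/2-r_2}\zeta+K^{-r_1-r_2}=o(N^{-1/2}). \tag{6}
$$
*Then, as either $n\to\infty$ or $T\to\infty$,*
$$
\frac{\sqrt{nT}}{\sigma}(\hat{\mathcal V}-\mathcal V)\xrightarrow{d}N(0,1).
$$

The four terms in (6) are exactly the four growth conditions on $K$ in WQW, and $\sigma^2$ is their efficient variance; see also [6].

In (i), one may take $K\asymp\zeta^{-a}$ with $1/(r_1+r_2)<a<2$. In (ii), $K\asymp N^a$ satisfies (6) when
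$$
\max\Big\{\frac{\alpha}{2r_1(1+\alpha)},\ \frac{\alpha}{(2r_2-1)(1+\alpha)},\ \frac1{2(r_1+r_2)}\Big\}<a<\frac{1-\alpha}{1+\alpha}.
$$
For $\alpha=1/2$, $r_1=1$ and $1<r_2\le5/4$, this is the interval $1/(6r_2-3)<a<1/3$ that WQW give as an illustration. For other parameters, their interval need not satisfy their own conditions (6).

### 4.4 Relation to the Original Statement

All numbering and comments refer to the arXiv version of [16].

*Correspondence.* Assumption 1 collects their Assumptions 1–3, 4′(a) and 6(b), including the independence stated in their discussion of 6(b). Assumption 2 comes from their 4′(c), 4′(d), 5(c) and 5(e). In particular, the bound on $\|Pf\|_{\mathcal H}$ follows from 4′(c) and 5(e) by scaling. Assumption 3(a)–(d) is contained in their Assumption 5 with $\psi(K)\ge c$, and Assumption 4 in their 6(a).

WQW write the projection as a minimization over a subset $\mathcal G$ of $\mathcal H$, but their proofs use the closed-form ridge solution (2). We use that solution too, and read their entropy bound for $\mathcal G$ as a bound for the unit ball. As in their proof, $\omega\in\mathcal G$ and $\sigma>0$ are understood uniformly in $T$.

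*Conditions removed.* We do not need $r_1\ge1$ or $r_2>1$. We also omit the two conditions under the stationary law in their 5(c), and the entropy bound on their response class $\mathcal Q$.

The last omission matters. Their 5(e) places the sup-norm ball of $\mathcal B$ of radius $Q_{\max}$ inside $\mathcal Q$. That ball has entropy at least $K\log2$ at scale $Q_{\max}/5$. With fixed constants, their 4′(b) and 4′(d) would therefore keep $K$ bounded. Our assumptions allow $K\to\infty$.

*Two corrections.* First, WQW print $O_p(N^{-1/2})$ for $\|\beta\circ\delta\|_1$ in (ii), while their proof uses the little-$o$ bound. Example 1 in Section S2 shows that the printed condition is not enough.

Second, the last step in the proof of their Theorem 4 bounds $\rho''$ at the fitted coefficients, which is Assumption 3(e). Example 2 shows that both conclusions can fail without it. It is no restriction when $\rho''$ is bounded or $K\zeta=O(1)$. Under (6), the latter holds whenever $\alpha\ge1/2$ or $K\asymp N^a$ with $a<1/3$.

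# Supplement

## S1 Proofs

### S1.1 Proof of Theorem 1

Let $|a|\le1$ and $g=P(a^\top f)$, so that $\|g\|_{\mathcal H}\le Cs$. By linearity,
$$
D(a^\top f)=(Hg-g)+\sum_la_lHe(f_l).
$$
By (2), $\|Hg-g\|_\mu^2=-\mu\langle g,Hg-g\rangle_{\mathcal H}\le\sqrt\mu\,\|g\|_{\mathcal H}\|Hg-g\|_\mu$. Cauchy–Schwarz then gives
$$
\sup_{|a|\le1}\|D(a^\top f)\|_\mu^2\le Cs^2\mu+2\sum_l\|He(f_l)\|_\mu^2. \tag{S1}
$$

Let $k_j\in\mathcal H$ represent evaluation at $X_j$, and set
$$
\Sigma_j=N\mu I+\sum_{i\le j}k_i\otimes k_i,\qquad M_{j,l}=\sum_{i\le j}e_i(f_l)k_i,\qquad U_j=\sum_l\langle M_{j,l},\Sigma_j^{-1}M_{j,l}\rangle_{\mathcal H}.
$$
Equation (2) says that $He(f_l)=\Sigma_N^{-1}M_{N,l}$, so the sum in (S1) equals $U_N/N$.

Both $k_j$ and $\Sigma_j$ are $\mathcal F_{j-1}$-measurable, and $\Sigma_j^{-1}\preceq\Sigma_{j-1}^{-1}$. Given $\mathcal F_{j-1}$, the vector $(e_j(f_l))_l$ has mean zero and expected squared length at most $s^2$. Expanding the quadratic form gives
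$$
E(U_j\mid\mathcal F_{j-1})\le U_{j-1}+s^2z_j,\qquad z_j=\langle k_j,\Sigma_j^{-1}k_j\rangle_{\mathcal H}.
$$
On the span of $k_1,\dots,k_N$ we have $\det\Sigma_{j-1}=(1-z_j)\det\Sigma_j$, so $z_j\le\log(\det\Sigma_j/\det\Sigma_{j-1})$. Summing over $j$,
$$
EU_N\le s^2E\sum_i\log(1+\tau_i/\mu), \tag{S2}
$$
where $\tau_1\ge\tau_2\ge\cdots$ are the positive eigenvalues of $N^{-1}\sum_jk_j\otimes k_j$.

On the span of the first $i$ eigenvectors, $\|g\|_\infty\ge\|g\|_N\ge\sqrt{\tau_i}\|g\|_{\mathcal H}$. By comparing volumes, the unit ball of this space contains $2^i$ points at mutual $\mathcal H$-distance at least $1/2$. Hence
$$
i\log2\le\log\mathcal N(\sqrt{\tau_i}/5)\le C\tau_i^{-\alpha},
$$
so $\tau_i\le Ci^{-1/\alpha}$ for every design. The sum in (S2) is therefore at most
$$
\int_0^\infty\log(1+Cx^{-1/\alpha}/\mu)\,dx=C'\mu^{-\alpha},
$$
where $C'$ is finite because $\alpha<1$. Substituting into (S1) proves the theorem. ∎

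### S1.2 Proof of Theorem 2

We show that $\hat\omega-\omega$ is nearly orthogonal to the space $\mathcal W=\{a^\top\hat{\mathbf L}:a\in\mathbb R^K\}\subset\mathbb R^N$, and then use the monotonicity of $\rho'$.

*Step 1: the first-order condition.* We have $\sup_x|\mathbf L(x)|^2\le CK$, and hence $\bar E(\mathbf L\mathbf L^\top)^2\preceq CK\,I$. Lemma S1 below gives, in operator norm,
$$
\Big\|\frac1N\sum_j\mathbf L(X_j)\mathbf L(X_j)^\top-\bar E\,\mathbf L\mathbf L^\top\Big\|=O_p(\sqrt K\eta+K\eta^2)=o_p(1).
$$
Also $\Gamma=o_p(1)$ by (4). So, with probability tending to one,
$$
\|a^\top\hat{\mathbf L}\|_N\ge\|a^\top\mathbf L\|_N-\Gamma|a|\ge c|a|\qquad\text{for all }a. \tag{S3}
$$
On this event the vectors $\hat LB_k$ are linearly independent, so (3) is feasible. By Assumption 3(b), $h'$ is an increasing bijection of $\mathbb R$. Thus $h$ is coercive and strictly convex, and (3) has a unique solution. Adding to $\hat\omega$ any vector orthogonal to $\mathcal W$ preserves feasibility. Therefore
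$$
h'(\hat\omega)\in\mathcal W .
$$

*Step 2: near orthogonality.* For $f=a^\top B$ and $v=\hat Lf$,
$$
\langle\hat\omega-\omega,v\rangle_N=\{\langle\hat\omega,\hat Lf\rangle_N-\ell(f)\}-\{\langle\omega,Lf\rangle_N-\ell(f)\}+\gamma\langle\omega,Df\rangle_N .
$$
Uniformly in $a$, the three terms are bounded in absolute value by $|a||\delta|$, $|a|\,O_p(\sqrt K\eta)$ and $C|a|\Gamma$. The second bound follows from (1) and Lemma S1 applied to $\omega\mathbf L$. By (S3),
$$
|\langle\hat\omega-\omega,v\rangle_N|\le O_p(\theta)\,\|v\|_N\qquad\text{uniformly over }v\in\mathcal W. \tag{S4}
$$

*Step 3: monotonicity.* Let $u=\hat Lf^*$. By (5), $\|u\|_\infty=O_p(1)$ and $\|u-Lf^*\|_N=O_p(\zeta)$. Since $Lf^*$ is bounded and $\rho'$ is locally Lipschitz,
$$
\|\rho'(u)-\omega\|_N=O_p(\zeta+K^{-r_1})=O_p(\theta).
$$
Take $v=h'(\hat\omega)-u\in\mathcal W$, so that $\hat\omega=\rho'(u+v)$. From $\rho''\ge c$ and (S4),
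$$
c\|v\|_N^2\le\langle\hat\omega-\rho'(u),v\rangle_N=\langle\hat\omega-\omega,v\rangle_N+\langle\omega-\rho'(u),v\rangle_N\le O_p(\theta)\|v\|_N .
$$
Hence $\|v\|_N=O_p(\theta)$. By Assumption 3(e) and $\|u\|_\infty=O_p(1)$, the function $\rho''$ is $O_p(1)$ uniformly on the segments from $u_j$ to $u_j+v_j$. Thus $\|\hat\omega-\rho'(u)\|_N=O_p(\theta)$, and the rate follows.

For the last assertion, note that the bound on $\|v\|_N$ did not use Assumption 3(e). Write $v=a^\top\hat{\mathbf L}$, where $|a|=O_p(\theta)$ by (S3). Then
$$
\|v\|_\infty\le C(\sqrt K+\mu^{-1/2}\Gamma)|a|=O_p(K\zeta+K^{1/2-r_1}).
$$
If $K\zeta=O(1)$, this gives $\max_j|h'(\hat\omega_j)|=O_p(1)$, which implies Assumption 3(e). ∎

### S1.3 Proof of Theorem 3

Let $q=\beta^\top B$ and $\Delta=Q-q$. Then $\|q\|_\infty\le C$ and $\|L\Delta\|_\infty\le CK^{-r_2}$. By (1), $R=\hat Lq+\gamma Dq+L\Delta+\epsilon$. Therefore
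$$
\begin{aligned}
\hat{\mathcal V}-\mathcal V={}&\langle\omega,\epsilon+\gamma Dq\rangle_N+\{\langle\hat\omega,\hat Lq\rangle_N-\ell(q)\}\\
&+\{\langle\omega,L\Delta\rangle_N-\ell(\Delta)\}+\langle\hat\omega-\omega,\ \gamma Dq+L\Delta+\epsilon\rangle_N .
\end{aligned}
$$
The last three terms are remainders.

- The second term is at most $\|\beta\circ\delta\|_1$ in absolute value, by (3).
- The third is $O_p(\eta K^{-r_2})$, by (1) and Lemma S1.
- In the fourth, $\gamma Dq+L\Delta$ contributes $O_p\{\theta(\zeta+K^{-r_2})\}$, by Cauchy–Schwarz, Theorem 2 and (5). Given the state-action data, the contribution of $\epsilon$ has mean zero and variance at most $C\|\hat\omega-\omega\|_N^2/N$. It is thus $O_p(\theta N^{-1/2})$.

Since $\eta=O(\theta)$ and $N^{-1/2}=O(\zeta)$, we obtain
$$
\hat{\mathcal V}-\mathcal V=\langle\omega,\epsilon+\gamma Dq\rangle_N+O_p\{\|\beta\circ\delta\|_1+\theta(\zeta+K^{-r_2})\}. \tag{S5}
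$$
The product $\theta(\zeta+K^{-r_2})$ is exactly the left side of (6).

*Part (i).* Each term on the left of (6) is $O(\zeta)$, because $\sqrt K\zeta\to0$, $r_2>1/2$ and $K^{-r_1-r_2}=O(\zeta)$. Also $\langle\omega,\epsilon\rangle_N=O_p(N^{-1/2})$, and $|\langle\omega,Dq\rangle_N|\le C\|Dq\|_N=O_p(\zeta)$. This proves (i).

*Part (ii).* The remainder in (S5) is now $o_p(N^{-1/2})$. Taking $y=Yq$ and $g=\omega$ in (2) gives
$$
\langle\omega,Dq\rangle_N=\langle\omega,e(Q)\rangle_N-\langle\omega,e(\Delta)\rangle_N-\mu\langle\omega,\hat Pq\rangle_{\mathcal H}.
$$
The last term is $O_p(\mu)=o_p(N^{-1/2})$ by (5). The middle term is an average of martingale differences bounded by $CK^{-r_2}$. It is $o_p(N^{-1/2})$ because (6) forces $K\to\infty$. Since $\xi_j=\omega(X_j)\{\epsilon_j+\gamma e_j(Q)\}$, we conclude that
$$
\sqrt N(\hat{\mathcal V}-\mathcal V)=\frac1{\sqrt N}\sum_j\xi_j+o_p(1).
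$$

The $\xi_j$ are uniformly bounded martingale differences. By Assumption 1(a), $E(\xi_j^2\mid\mathcal F_{j-1})=F_j(X_j)$ for uniformly bounded nonrandom functions $F_j$. Lemma S1 gives $N^{-1}\sum_jF_j(X_j)=\sigma^2+o_p(1)$.

We now use the martingale central limit theorem [5, Corollary 3.1 and the remarks after it]. If an array of martingale differences is bounded by constants tending to zero, and the sum of its conditional variances tends to $1$ in probability, then its row sums converge in law to $N(0,1)$. Since $\sigma\ge c$, this applies to $\xi_j/(\sigma\sqrt N)$. ∎

### S1.4 Technical Lemma

**Lemma S1.** *Suppose Assumption 1 holds. Let $Z_j=F_j(X_j)$, where the $F_j$ are nonrandom functions with values in $\mathbb R^{d_1\times d_2}$ and $d_1,d_2\le N$. Suppose that $\|F_j(x)\|\le b$ for all $j,x$, and that $N^{-1}\sum_jEZ_jZ_j^\top$ and $N^{-1}\sum_jEZ_j^\top Z_j$ have operator norm at most $v$. Then*
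$$
\Big\|\frac1N\sum_j(Z_j-EZ_j)\Big\|=O_p(\sqrt v\,\eta+b\eta^2).
$$
*In particular, the left side is $O_p(b\eta)$.*

*Proof.* A geometrically ergodic chain satisfies $\int\|\Pi^m(x,\cdot)-\nu\|_{\rm TV}\,\nu(dx)\le C\kappa_1^m$ for some $\kappa_1<1$ ([12, Theorem 2.1]; see also [10, Section 3]). Enlarge $\kappa$ so that $\kappa_1\le\kappa<1$. By Assumption 1(b), the law $\nu_t$ at time $t$ satisfies $\|\nu_t-\nu\|_{\rm TV}\le C\kappa^t$. Replacing $\nu_t$ and $\nu_{t+m+1}$ by $\nu$ therefore gives
$$
\int\|\Pi^{m+1}(x,\cdot)-\nu_{t+m+1}\|_{\rm TV}\,\nu_t(dx)\le C\kappa^m\qquad(t\ge m-1). \tag{S6}
$$

Cut each trajectory into consecutive blocks of length $m=\lceil2\log N/\log(1/\kappa)\rceil$, the last one possibly shorter. A block that has a successor ends at a time $t\ge m-1$. The next block of the same parity, if there is one, begins at time $t+m+1$. By the Markov property and (S6), making it independent of the earlier blocks of that parity changes their joint law by at most $C\kappa^m$ in total variation.

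The joint law of all odd blocks is thus within $CN\kappa^m=o(1)$ of the product of their marginals. The same holds for the even blocks. We may therefore treat each parity separately and assume that its blocks are independent.

For a block $I$, put $W_I=\sum_{j\in I}(Z_j-EZ_j)$. Then $\|W_I\|\le2mb$. By Cauchy–Schwarz, $EW_IW_I^\top\preceq m\sum_{j\in I}EZ_jZ_j^\top$, and likewise for the transposes.

The matrix Bernstein inequality [15, Theorem 1.6] states that independent centered matrices with $\|W_I\|\le b'$ satisfy
$$
\Pr\Big(\Big\|\sum_IW_I\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v'+b'x/3}\Big),
$$
where $v'$ bounds the norms of $\sum_IEW_IW_I^\top$ and $\sum_IEW_I^\top W_I$. Taking $b'=2mb$ and $v'=mNv$ gives
$$
\Big\|\sum_IW_I\Big\|=O_p\big(\sqrt{mNv\log N}+mb\log N\big).
$$
Dividing by $N$ proves the first assertion. The second follows by taking $v=b^2$. ∎

## S2 Examples for Section 4.4

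These examples are not used in the proofs. In both, there is one action, $\gamma=0$ and $T=1$. The states $(s^{(1)},s^{(2)})$ are i.i.d. with law $\mathbb G$, uniform on $[0,1]^2$, and the errors are random signs. Thus $\omega\equiv1$, $\hat Lf=f$ and $\sigma=1$.

Let $\mathcal H$ consist of the constants. Take $\alpha=1/50$, $r_1=r_2=2$ and $K=\lceil N^{9/10}\rceil$. Then (6) holds and $\theta\ge N^{-1/20}$ for large $N$. Let $\varphi_k$ be the nonconstant orthonormal cosines in $s^{(2)}$. For uniformly bounded weights $w$ independent of the second coordinates, Hoeffding's inequality [11] gives
$$
\max_{k\le K}|\langle w,\varphi_k\rangle_N|=o_p(\zeta). \tag{S7}
$$

**Example 1 (the tolerance).** Take $h(x)=x^2/2$, $r\equiv1$, $B_1=1$ and $\delta_1=N^{-1/2}$. For $k\ge2$, take $B_k=\varphi_k$ and $\delta_k=\zeta$. Every hypothesis of Theorem 3(ii) holds, except that $\|\beta\circ\delta\|_1=N^{-1/2}$.

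The constant weights $1-N^{-1/2}$ are optimal under the first constraint alone. By (S7), they satisfy the other constraints with probability tending to one. Hence $\sqrt N(\hat{\mathcal V}-\mathcal V)\xrightarrow{d}N(-1,1)$.

With $\delta_1=0$ instead, this model satisfies all hypotheses of Theorem 3 with $K\to\infty$.

**Example 2 (Assumption 3(e)).** Take $\rho'=\sinh$ and $r\equiv0$, so that $\beta=0$. Set $p=N^{-1/2}$ and $M=N^{1/10}$. Let $B_1=1$. Let $B_2$ be a function of $s^{(1)}$ taking the values $0,1,M$ with probabilities $(1-p)/2,(1-p)/2,p$. For $k\ge3$, let $B_k=\varphi_k1\{B_2\ne M\}$. Take $\delta_1=N^{-1/20}$, $\delta_2=0$, and $\delta_k=\zeta$ for $k\ge3$. All hypotheses of Theorem 3 other than Assumption 3(e) hold.

The statements below hold with probability tending to one. For $b\ge0$, let $w=\sinh(a+bB_2)$, with $a=a(b)$ chosen so that $\langle w,1\rangle_N=1-\delta_1$. Denote its three values by $w_0\le w_1\le w_M$. Put $z=\hat pMw_M$, where $\hat p$ is the sample frequency of $\{B_2=M\}$.

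At $b=0$ we have $z=o_p(\delta_1)$. Increase $b$ until either $z=2\delta_1$ or $b=(\log N)/M$. Throughout this range, $b$ and $\hat pw_M$ are $o(\delta_1)$. Hence $w_0$ and $w_1$ both equal $1-\delta_1+o_p(\delta_1)$, and $a>0$. The range must end with $z=2\delta_1$, since $b=(\log N)/M$ would give $w_M\ge\sinh(\log N)$ and so $z>2\delta_1$.

On this range,
$$
\langle w,B_2\rangle_N-\ell(B_2)=z-\delta_1/2+o_p(\delta_1).
$$
This expression changes sign, so it vanishes at some $b$. At that point $w_M=\{1+o_p(1)\}N^{7/20}/2$.

This $w$ satisfies the first two constraints by construction, and the others by (S7). It is optimal, because every feasible $w'$ satisfies
$$
\langle h'(w),w'-w\rangle_N=a\langle1,w'-w\rangle_N\ge0.
$$
About $N^{1/2}$ observations carry the weight $w_M$, and the other weights are bounded. Consequently
$$
N^{2/5}(\hat{\mathcal V}-\mathcal V)\xrightarrow{d}N(0,1/4).
$$
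Since $\zeta=o(N^{-2/5})$, both conclusions of Theorem 3 fail.
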